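\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Lemma]{Remark}
\newtheorem{Example}{Example}

\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{On the number variance of generalized Matérn processes with an application to visible storm centres}
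\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized Matérn process consists of those points of a marked ground process which survive one round of pairwise competition. We ask how small the asymptotic variance-to-mean ratio $S$ of its point counts can be if the marks and the translation invariant competition rule may be chosen freely. If the ground process is a stationary Poisson or log Gaussian Cox process, then $S>0$, so no rule gives a hyperuniform process. For a Poisson ground process every bound $S\le\eps$ can nevertheless be met. The least number of ground points per retained point needed for this is asymptotic to $\eps\, e^{1/\eps-5/4}$ as $\eps\to0$, uniformly in the dimension. For the visible storm centres of a mixed moving maxima process whose storms peak at their centres, we prove $S\ge1/80$ and show that the infimum of $S$ over all shapes tends to $1/2$ in high dimensions.
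\end{abstract}

\section{Introduction}

The thinning rules of \citet{matern} turn a Poisson process into a more regular pattern. \citet{teichmann} allowed the deletions to be random. \citet{ds} went further and admitted function-valued marks, an arbitrary pairwise competition function and a log Gaussian Cox ground process. Their model also describes the visible storm centres of a mixed moving maxima (M3) process. Once the rule itself is a free parameter, it is natural to ask how much regularity the best rule can produce. We measure regularity by the asymptotic ratio $S$ of the variance to the mean of the number of points in a large ball. A Poisson process has $S=1$, and a hyperuniform process \citep{ts03} has $S=0$.

Thinning as such is no obstacle. By stable matching with a lattice, \citet{kly} obtain hyperuniform thinnings of a Poisson process which delete an arbitrarily small fraction of the points. On the other hand, hyperuniformity has been excluded for Gibbs processes with short-range interactions \citep{df} and for sufficiently mixing transports of a Poisson process \citep{klly,lk}. For the Matérn II process of infinite ground intensity, $S$ can be computed from the explicit pair correlation function, see \citet{ts06}. General lower bounds for variances of Poisson functionals are due to \citet{py}, \citet{lps} and \citet{st}. They rest on stabilization, integrability or non-degeneracy conditions which are checked for a given model, and their constants depend on that model. We do not know of an earlier bound which covers all competition rules. The bounds below need no assumption on the range of the rule, and those for Poisson ground processes are uniform in the marks, the rule and the dimension.

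Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:exp} expands its number variance into non-negative terms. In Section~\ref{sec:cox} we prove that $S>0$ for every translation invariant rule, provided that the ground process is a stationary Cox process with a strictly positive intensity function of finite mean. Section~\ref{sec:cost} contains the main result, Theorem~\ref{thm:cost}. For a Poisson ground process and translation invariant rules, reaching $S\le\eps$ costs
\[
(1+o(1))\,\eps\,e^{1/\eps-5/4},\qquad \eps\to0,
\]
ground points per retained point, and a rule with two marks attains this cost. Without translation invariance, about $\log(1/\eps)$ points would suffice. In Section~\ref{sec:storm} we give explicit bounds for the visible storm centres of M3 processes whose storms peak at their centres.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for Lebesgue measure on $\R^d$ and $B_R$ for the ball of radius $R$ around the origin $o$.

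\vspace{2mm}
\textbf{The model.}
Let $(\M,\nu)$ be a $\sigma$-finite measure space of marks and put $E=\R^d\times\M$. Let $\Psi$ be a stationary measurable random field on $\R^d$ with
\begin{equation}\label{eq:psi}
\P(\Psi(o)>0)=1,\qquad \E\Psi(o)=1 .
\end{equation}
The marked ground process $\Phi_M$ is the Cox process on $E$ directed by
$\mu(\dd\xi,\dd m)=\Psi(\xi)\,\dd\xi\,\nu(\dd m)$.
Its intensity is $\lambda=\nu(\M)$, which may be infinite. This covers independently marked stationary log Gaussian Cox processes. The case $\Psi\equiv1$ is called the \emph{Poisson case}.

A \emph{rule} is a measurable function $k:E^2\to[0,1]$ which is translation invariant, that is,
\[
k((\xi+h,m),(\xi'+h,m'))=k((\xi,m),(\xi',m')),\qquad h\in\R^d .
\]
Given $\Psi$ and $\Phi_M$, the points $x\in\Phi_M$ are retained independently with probabilities
\[
\prod_{y\in\Phi_M\setminus\{x\}}(1-k(x,y)).
\]
Thus $k(x,y)$ is the probability that $y$ deletes $x$. In the notation of \citet{ds}, $k=\zeta p$ is the product of the competition function and the deletion probability. The retained points form the \emph{generalized Matérn process}. We always assume that its intensity $\rho$ is positive and finite. With $N(D)$ the number of retained points in $D\subset E$, we define
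\[
S=\liminf_{R\to\infty}\frac{\Var N(B_R\times\M)}{\rho\,|B_R|}\in[0,\infty].
\]
If the pair correlation function minus one is integrable, $S$ is the structure factor at the origin.

The model of \citet{ds} also contains an independent $p_0$-thinning. It replaces $\rho$ by $p_0\rho$ and $S$ by $1-p_0+p_0S\ge\min(S,1)$. Theorems~\ref{thm:cox} and~\ref{thm:cost} therefore remain true if it is included, and we omit it.

\vspace{2mm}
\textbf{Notation.}
For $x,y\in E$ put
\[
a(x)=\int k(x,z)\,\mu(\dd z),\qquad r(x)=e^{-a(x)},\qquad
b(x,y)=\int k(x,z)k(y,z)\,\mu(\dd z).
\]
Given $\Psi$, the retaining probability of $x$ is $r(x)$, and $\pi(\dd x)=r(x)\mu(\dd x)$ is the intensity measure of the retained points. In integrals over pairs $(x,y)$ we abbreviate $k=k(x,y)$, $k'=k(y,x)$ and $b_j=b(x,y)^j/j!$, with $b_{-1}=0$.

Let $f\ge0$ be a function of $\Psi$ and of points $z_i=(\xi_i,m_i)$, $i\le n$, which is invariant under joint translations. Its integral per retained point is
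\[
\I[f]=\frac1\rho\,\E\int \one_{[0,1]^d}(\xi_1)\,f(z_1,\dots,z_n)\,\dd\mu^n .
\]
By stationarity and Fubini's theorem, $\I[f]$ does not change if $\xi_1$ in the indicator is replaced by any other $\xi_i$. We use this without further mention. We also use the following standard fact, which holds by approximation with continuous functions of compact support.
\begin{itemize}
\item[(C)] If $\nu'$ is $\sigma$-finite and $f_1,f_2\in L^2(E,\dd\xi\,\nu'(\dd m))$, then the inner product of $f_1$ with the translate of $f_2$ by $h$ is continuous in $h\in\R^d$ and vanishes at infinity.
\end{itemize}

\section{Expanding the number variance}\label{sec:exp}

Given $z_1,\dots,z_n\in E$, let $\chi_{il}$, $i\ne l$, be independent Bernoulli variables with means $k(z_i,z_l)$. For $D\subset E$ define
\[
G_n^D=\int_D\prod_{i=1}^nk(x,z_i)\,\pi(\dd x),\qquad
H_n^D=\sum_{i=1}^n\one_D(z_i)\,r(z_i)\prod_{l\ne i}\chi_{il},
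\]
and
\[
V_n(D)=\frac1{n!}\int\E_\chi\big(G_n^D-H_n^D\big)^2\,\dd\mu^n .
\]
If $k$ takes only the values $0$ and $1$, the series in the next lemma is the Fock space representation of \citet{lp11}. The variables $\chi_{il}$ account for random deletions.

\begin{Lemma}\label{lem:window}
Fix $\Psi$ and let $\mu(D)<\infty$. Then
\begin{equation}\label{eq:var}
\Var(N(D)\mid\Psi)=\pi(D)+\int_{D^2}\big[(1-k)(1-k')e^{b}-1\big]\dd\pi^2=\sum_{n\ge1}V_n(D),
\end{equation}
and for every $j\ge1$,
\begin{equation}\label{eq:tailD}
\sum_{n>j}V_n(D)\ge\int_De^{-a}\sum_{i\ge j}\frac{a^i}{i!}\,\dd\pi+\int_{D^2}\big[kk'(b_j+b_{j-1})-2kb_j\big]\dd\pi^2 .
\end{equation}
\end{Lemma}

\begin{proof}
By the Mecke formula and the generating functional of the Poisson process, two given points $x,y$ are both retained with probability $(1-k)(1-k')r(x)r(y)e^{b(x,y)}$. This gives the first equality in \eqref{eq:var}. Expanding the products, we find
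\begin{equation}\label{eq:three}
\begin{aligned}
\frac1{n!}\int(G_n^D)^2\,\dd\mu^n&=\int_{D^2}b_n\,\dd\pi^2,\\
\frac1{n!}\int\E_\chi\,G_n^DH_n^D\,\dd\mu^n&=\int_{D^2}k\,b_{n-1}\,\dd\pi^2,\\
\frac1{n!}\int\E_\chi(H_n^D)^2\,\dd\mu^n&=\int_De^{-a}\frac{a^{n-1}}{(n-1)!}\,\dd\pi+\int_{D^2}kk'\,b_{n-2}\,\dd\pi^2 .
\end{aligned}
\end{equation}
All these terms are summable over $n$, because $r(x)r(y)e^{b(x,y)}\le1$ and $\mu(D)<\infty$. Summation over $n\ge1$ gives the second equality in \eqref{eq:var}. Summation over $n>j$ gives \eqref{eq:tailD}, since
\begin{multline*}
\sum_{n>j}\big[b_n-(k+k')b_{n-1}+kk'b_{n-2}\big]\\
=(1-k)(1-k')\sum_{n>j}b_n-(k+k')b_j+kk'(b_j+b_{j-1})
\end{multline*}
and the first term on the right is non-negative.
\end{proof}

We now pass to the whole space. Put $G_n=G_n^E\in[0,\infty]$ and $H_n=H_n^E$. For invariant functions of $n$ points and of $\chi$, let $(f_1,f_2)=\I[\E_\chi f_1f_2]/n!$, with norm $\|\cdot\|$, and set
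\[
v_n=\|G_n-H_n\|^2 .
\]
In the Poisson case $a$ and $r$ depend on the mark only. We then write $\av{f}=\rho^{-1}\int fr\,\dd\nu$ for the mean of $f$ at a typical retained point, and for $j\ge0$ we put
\[
\theta_j=\Big\langle e^{-a}\frac{a^j}{j!}\Big\rangle,\qquad
P_j=\I[r(x)r(y)\,k\,b_j],\qquad Q_j=\I[r(x)r(y)\,kk'\,b_j].
\]
Note that $\sum_{j\ge0}\theta_j=1$.

\begin{Proposition}\label{prop:limit}
We have $S\ge\sum_{n\ge1}v_n$. In the Poisson case, for $j\ge1$,
\begin{equation}\label{eq:tail}
S+2P_j\ge v_1+\dots+v_j+\sum_{i\ge j}\theta_i+Q_j+Q_{j-1},
\end{equation}
and for $j\ge0$, with $Q_{-1}=0$,
\begin{equation}\label{eq:norms}
P_j=(G_{j+1},H_{j+1}),\qquad \theta_j+Q_{j-1}=\|H_{j+1}\|^2\le(j+1)\theta_j .
\end{equation}
\end{Proposition}

\begin{proof}
The equalities in \eqref{eq:norms} follow as in \eqref{eq:three}. The inequality in \eqref{eq:norms} is the Cauchy--Schwarz inequality for the sum defining $H_{j+1}$.

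For the other claims we may assume $S<\infty$. Choose radii $R_l\uparrow\infty$ with finite variances along which the lower limit is attained. By dominated convergence there are sets $\M_l\uparrow\M$ of finite measure such that $D_l=B_{R_l}\times\M_l$ satisfies $\Var N(D_l)/(\rho|B_{R_l}|)\to S$.

In the integral $\E V_n(D_l)$, restrict the location $\xi_1$ to $B_{R_l}$, write $\xi_1=R_lu$ and translate by $-\xi_1$. This places the first point at the origin, preserves the law of $\Psi$, and replaces $D_l$ by $R_l(B_1-u)\times\M_l$. For $u$ in the interior of $B_1$, these sets increase to $E$. The corresponding functions $G_n^D$ and $H_n^D$ increase to $G_n$ and to $H_n\le n$. By Fatou's lemma,
\[
\liminf_{l\to\infty}\frac{\E V_n(D_l)}{\rho|B_{R_l}|}\ge v_n .
\]
Since $\Var N(D_l)\ge\sum_n\E V_n(D_l)$ by \eqref{eq:var}, we get $S\ge\sum_n v_n$. The same substitution and monotone convergence show that $(\rho|B_{R_l}|)^{-1}\E\int_{D_l^n}f\,\dd\mu^n\to\I[f]$ for every invariant $f\ge0$. Applying this to the terms in \eqref{eq:tailD} gives \eqref{eq:tail}.
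\end{proof}

\section{Cox ground processes and hyperuniformity}\label{sec:cox}

The function $H_2(y,z)=r(y)\chi_{12}+r(z)\chi_{21}$ jumps when one of the two points starts to delete the other. In contrast, $G_2(y,z)$ measures the overlap of $k(\cdot,y)$ and $k(\cdot,z)$, which changes gradually under translations. This difference rules out hyperuniformity.

\begin{Theorem}\label{thm:cox}
Let $\Psi$ satisfy \eqref{eq:psi}. Then $S>0$ for every mark space and every translation invariant rule with $0<\rho<\infty$. In particular, no such process based on a stationary Poisson or log Gaussian Cox process is hyperuniform.
\end{Theorem}

\begin{proof}
We first identify the null sets of $\pi$. Put $a_0(m)=\E a(o,m)$ and $\M_0=\{a_0<\infty\}$. If $m\in\M_0$, then $a(\xi,m)<\infty$ almost surely. If $m\notin\M_0$, then $a(\xi,m)=\infty$ almost surely, by an argument of \citet{jeulin}. Indeed, suppose that the event $A=\{a(\xi,m)\le n\}$ has probability $\alpha>0$, and choose $c>0$ with $\P(\Psi(o)<c)\le\alpha/2$. Then $\E[\one_A\Psi(\xi')]\ge c\alpha/2$ for every $\xi'$. Hence $n\ge\E[\one_Aa(\xi,m)]\ge a_0(m)c\alpha/2$, so $m\in\M_0$.

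Choose a function $w$ on $\M$ which is positive on $\M_0$, vanishes elsewhere and satisfies $\int_{\M_0}wa_0\,\dd\nu<\infty$. By Fubini's theorem, $\pi$ almost surely has the same null sets as the deterministic measure $\pi_0=\dd\xi\,w(m)\nu(\dd m)$. Define
\[
q_0(m)=\int k(x,(o,m))\,\pi_0(\dd x),\qquad
g_{m,m'}(h)=\int k(x,(o,m))\,k(x,(h,m'))\,\pi_0(\dd x).
\]
Since $\int q_0\,\dd\nu=\int_{\M_0}wa_0\,\dd\nu$, the function $q_0$ is finite almost everywhere. By (C), for almost all $(m,m')$ the function $g_{m,m'}$ is continuous and vanishes at infinity.

Suppose that $S=0$. Then $v_1=v_2=0$ by Proposition~\ref{prop:limit}. For almost every realization of $\Psi$ we thus have $G_1=r$ and $G_2=H_2$ almost everywhere. Fix such a realization. For almost all $y=(\xi,m)$ and $z=(\xi+h,m')$ we can argue as follows.

If $r(y)k(y,z)>0$, then $\chi_{12}=1$ has positive probability, so $G_2(y,z)\ge r(y)=G_1(y)>0$. This means that $k(\cdot,y)$ is not $\pi$-null while $k(\cdot,y)(1-k(\cdot,z))$ is. Both statements carry over to $\pi_0$, and hence $g_{m,m'}(h)=q_0(m)>0$. If $r(z)k(z,y)>0$, then likewise $g_{m,m'}(h)=q_0(m')$. In the remaining case $G_2(y,z)=H_2=0$, and so $g_{m,m'}(h)=0$.

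For almost all $(m,m')$, the continuous function $g_{m,m'}$ therefore takes at most three values. It is constant because $\R^d$ is connected, and the constant is zero. Consequently $r(y)k(y,z)=0$ almost everywhere. This gives $G_1=0$ and then $r=0$ almost everywhere, which contradicts $\rho>0$.
\end{proof}

\begin{Example}
The positivity of $\Psi$ cannot be dropped. Let $\Psi$ be a multiple of the indicator of $U+\Z^d+B_{1/8}$, with $U$ uniform on $[0,1]^d$. Let $\nu$ be Lebesgue measure on $(0,\infty)$, and let each point delete all points of larger mark within distance $1/2$. Exactly one point survives in each of the small balls. The result is an independently perturbed lattice, which is hyperuniform.
\end{Example}

\section{The cost of a small number variance}\label{sec:cost}

From now on we consider the Poisson case. The ratio $\lambda/\rho$ is the number of ground points spent per retained point. We want to determine
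\[
\Lambda_d(\eps)=\inf\{\lambda/\rho:\ S\le\eps\},
\]
where the infimum runs over all mark spaces $(\M,\nu)$ and all translation invariant rules on $\R^d$.

\begin{Example}\label{ex:cubes}
Suppose that we give up translation invariance. Attach uniform marks and keep the point of smallest mark in each cube of the unit grid. The counts in the cubes are independent Bernoulli variables with mean $1-e^{-\lambda}$, so $S=e^{-\lambda}$. This rule reaches $S=\eps$ at the cost $\lambda/\rho=\log(1/\eps)/(1-\eps)$.
\end{Example}

\subsection{An inequality for translation invariant rules}

The next lemma is a quantitative form of the continuity argument in Theorem~\ref{thm:cox}. It is the step which excludes the behaviour of Example~\ref{ex:cubes}. The principle behind it is that a convolution on $\R^d$ cannot be close to an indicator function of nearly maximal height. The same principle underlies the uniform improvement of Young's inequality by \citet{fournier}.

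\begin{Lemma}\label{lem:low}
There is an absolute constant $C_1$ such that, in the Poisson case,
\[
\av{a\one_{a<14}}\le C_1(v_1+v_2)+\theta_1/24 .
\]
\end{Lemma}

\begin{proof}
We may assume $v_1+v_2<\infty$. Write $q(m)=G_1(o,m)$, so that $v_1=\rho^{-1}\int(q-r)^2\,\dd\nu$. Where $q>1.1\,r$ we have $r^2\le100(q-r)^2$, and hence
\begin{equation}\label{eq:bad}
\av{ra\,\one_{a<14,\ q>1.1r}}\le1400\,v_1 .
\end{equation}
The remaining marks with $a<14$ form the union $A$ of the sets
\[
A_i=\{(i-1)/10\le a<i/10,\ q\le1.1\,r\},\qquad i=1,\dots,140 .
\]

\emph{Step 1: two marks from the same set.}
Fix $i$ and $m,m'\in A_i$, and put $s=e^{-i/10}$. Both marks satisfy $r\ge s$ and $q\le5s/4$. By (C), the function $g(h)=G_2((o,m),(h,m'))$ is continuous and vanishes at infinity, and $0\le g\le5s/4$.

For $u_0,\dots,u_3\in[0,1]$ we have
\[
u_0u_3\ge u_0u_1+u_1u_2+u_2u_3-u_1-u_2 .
\]
Both sides are affine in each variable, so it suffices to check this on $\{0,1\}^4$. Insert $u_l=k(x,z_l)$ with
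\[
z_0=(o,m),\quad z_1=(h_1,m'),\quad z_2=(h_1-h_2,m),\quad z_3=(h_1-h_2+h_3,m'),
\]
and integrate with respect to $\pi(\dd x)$. This yields
\[
g(h_1-h_2+h_3)\ge g(h_1)+g(h_2)+g(h_3)-5s/2 .
\]
Consider the bounded open set $U=\{g>7s/8\}$ and put $W=(U-U+U)\setminus U$. On $W$ we have $s/8<g\le7s/8$. The Brunn--Minkowski inequality gives $|U-U+U|\ge3|U|$, so $|W|\ge2|U|$.

Let $\Delta(h)$ be the distance of $g(h)$ from the set $\{0\}\cup[s,\infty)$. Then $g\le7\Delta$ outside $U$ and $\Delta\ge s/8$ on $W$. Therefore
\[
\int g^2\,\dd h\le49\int\Delta^2\,\dd h+\frac{25}{32}s^2|W|\le99\int\Delta^2\,\dd h .
\]
For these marks, $H_2$ takes values in $\{0\}\cup[s,\infty)$, so $\Delta\le|G_2-H_2|$. Integration over $m$ and $m'$ gives
\begin{equation}\label{eq:block}
\|G_2\one_{A_i\times A_i}\|\le10\,\|(G_2-H_2)\one_{A_i\times A_i}\|,
\end{equation}
where the indicators refer to the marks of the two points.

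\emph{Step 2: an arbitrary second mark.}
For $B\subset\M$ put $b^B(x,y)=\int_{\R^d\times B}k(x,z)k(y,z)\,\mu(\dd z)$. Expanding the square, we obtain
\[
\|G_2\one_{B\times B'}\|^2=\tfrac12\,\I\big[r(x)r(y)\,b^B(x,y)\,b^{B'}(x,y)\big].
\]
The Cauchy--Schwarz inequality now shows that $\|G_2\one_{A_i\times\M}\|^2\le\|G_2\one_{A_i\times A_i}\|\,\|G_2\|$. Sum over $i$ and use \eqref{eq:block}. Since $\|G_2\|\le\sqrt{v_2}+\sqrt{2\theta_1}$ by \eqref{eq:norms}, we get
\[
\|G_2\one_{A\times\M}\|^2\le10\sqrt{140\,v_2}\,\big(\sqrt{v_2}+\sqrt{2\theta_1}\big).
\]
Moreover $H_2(y,z)\ge r(y)\chi_{12}$, so that
\[
\av{ra\one_A}\le2\|H_2\one_{A\times\M}\|^2\le4v_2+4\|G_2\one_{A\times\M}\|^2 .
\]
Together with \eqref{eq:bad}, this proves
\[
e^{-14}\av{a\one_{a<14}}\le1400\,v_1+4v_2+40\sqrt{140\,v_2}\,\big(\sqrt{v_2}+\sqrt{2\theta_1}\big).
\]
The claim follows from $2\sqrt{v_2\theta_1}\le c\,\theta_1+v_2/c$ with a small absolute constant $c$.
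\end{proof}

Lemma~\ref{lem:low} controls the points with few competitors. The higher terms of the expansion control the others.

\begin{Proposition}\label{prop:key}
There is an absolute constant $C_0$ such that, in the Poisson case,
\[
S\ge(1-C_0\delta)\,v_1+\av{1-e^{-\delta a}}\qquad\text{for all }0<\delta\le\frac1{2C_0}.
\]
\end{Proposition}

\begin{proof}
We may assume $S<\infty$, so that $\sum_nv_n<\infty$. By \eqref{eq:norms}, for $j\ge1$,
\[
2P_j\le2\|H_{j+1}\|^2+2\sqrt{v_{j+1}}\,\|H_{j+1}\|
\le2\theta_j+2Q_{j-1}+4v_{j+1}+\tfrac j2\theta_j .
\]
Hence \eqref{eq:tail} gives
\begin{equation}\label{eq:perj}
S\ge v_1+\dots+v_j-4v_{j+1}+\sum_{i\ge j}\theta_i-\tfrac j2\theta_j-2\theta_j+Q_j-Q_{j-1}.
\end{equation}
Put $C_0=\max(24C_1,40)$ and $\gamma=8\delta\le1/10$. We average \eqref{eq:perj} over $j\ge1$ with the weights $w_j=\gamma(1-\gamma)^{j-1}$. All series converge absolutely, since $Q_{j-1}\le j\theta_j$ by \eqref{eq:norms}.

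The coefficient of $v_1$ is $1$. For $n\ge2$, the coefficient of $v_n$ is $(1-5\gamma)(1-\gamma)^{n-2}$. It is non-negative, and at least $1/2$ for $n=2$. Since the weights decrease,
\[
\sum_{j\ge1}w_j(Q_j-Q_{j-1})\ge-w_1Q_0\ge-\sum_{j\ge1}w_j\theta_j .
\]
Further,
\[
\sum_{j\ge1}w_j\sum_{i\ge j}\theta_i=\av{1-e^{-\gamma a}},\qquad
\sum_{j\ge1}jw_j\theta_j=\av{\gamma ae^{-\gamma a}} .
\]
We arrive at
\[
S\ge v_1+\tfrac12v_2+\av{1-e^{-\gamma a}}-\tfrac12\av{\gamma ae^{-\gamma a}}-3\sum_{j\ge1}w_j\theta_j .
\]
For the last term we use Lemma~\ref{lem:low} and $\theta_1\le\av{ae^{-\gamma a}}$:
\begin{align*}
3\sum_{j\ge1}w_j\theta_j
&=3\Big\langle\gamma e^{-\gamma a}\,\frac{1-e^{-(1-\gamma)a}}{1-\gamma}\Big\rangle
\le\big\langle\gamma e^{-\gamma a}\min(3a,\tfrac{10}3)\big\rangle\\
&\le\tfrac14\av{\gamma ae^{-\gamma a}}+3\gamma\av{a\one_{a<14}}
\le\tfrac38\av{\gamma ae^{-\gamma a}}+C_0\delta\,(v_1+v_2).
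\end{align*}
As $C_0\delta\le1/2$, it follows that
\[
S\ge(1-C_0\delta)\,v_1+\big\langle1-(1+\tfrac78\gamma a)e^{-\gamma a}\big\rangle .
\]
Finally, $(1+\frac78\gamma a)e^{-\gamma a}\le e^{-\gamma a/8}=e^{-\delta a}$.
\end{proof}

\subsection{The optimal cost}

\begin{Theorem}\label{thm:cost}
For Poisson ground processes and translation invariant rules,
\[
\Lambda_d(\eps)=\eps\,e^{1/\eps-5/4}\,\Big(1+O\big(\eps\log\tfrac1\eps\big)\Big),\qquad\eps\to0,
\]
uniformly in $d\ge1$. The upper bound is attained by isotropic rules of finite range with two marks.
\end{Theorem}

\begin{proof}
\emph{Lower bound.} Let $S\le\eps$ and $\lambda<\infty$. Put
\[
K=\frac1\eps-\frac54,\qquad\delta=\frac{8\log K}K,\qquad\beta=1-C_0\delta,
\]
where $\eps$ is so small that $K\ge2$ and $\beta\ge1/2$. We claim that
\begin{equation}\label{eq:point}
t+1-e^{-t}\le K(1-e^{-\delta t})+e^{t-K+1/K},\qquad t\ge0 .
\end{equation}
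Note that $e^{-\delta K/4}=K^{-2}$. For $t\le K/4$, concavity gives $K(1-e^{-\delta t})\ge4t(1-K^{-2})\ge2t$, while the left side is at most $2t$. For $t>K/4$, the first term on the right is at least $K-1/K$ and the second is at least $1+t-K+1/K$. This proves \eqref{eq:point}.

By \eqref{eq:norms} with $j=0$ and by $P_0\le\av a$,
\[
\av{e^{-a}}-\av a\le(H_1-G_1,H_1)\le\sqrt{v_1}\le K\beta v_1+\frac1{4K\beta}.
\]
We combine this with \eqref{eq:point}, Proposition~\ref{prop:key} and $\av{e^a}\le\lambda/\rho$, and obtain
\begin{align*}
1&\le K\beta v_1+\frac1{4K\beta}+\av{a+1-e^{-a}}\\
&\le K\big(\beta v_1+\av{1-e^{-\delta a}}\big)+\frac1{4K\beta}+e^{-K+1/K}\frac\lambda\rho
\ \le\ K\eps+\frac1{4K\beta}+e^{-K+1/K}\frac\lambda\rho .
\end{align*}
Here $1-K\eps=5\eps/4$ and $1/(4K\beta)=\eps/4+O(\eps^2\log(1/\eps))$. The lower bound follows.

\emph{Upper bound.} Let $0<\alpha<1$ and $t>0$. Take $\M=\{0,1\}$ with $\nu(\{0\})=1-\alpha$ and $\nu(\{1\})=\alpha e^t$. For large $L$, let each point of mark $0$ delete each point of mark $1$ within distance $L$ with probability
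\[
c_L=\frac t{(1-\alpha)|B_L|},
\]
and let there be no other deletions. Then $a(0)=0$ and $a(1)=t$, so that $\rho=1$ and $\lambda=1-\alpha+\alpha e^t$. The function $b$ vanishes unless both marks equal $1$. For two such points with displacement $h$ it equals
\[
b(h)=(1-\alpha)c_L^2\,|B_L\cap(B_L+h)|\le tc_L,\qquad\text{and}\qquad\int b(h)\,\dd h=\frac{t^2}{1-\alpha}.
\]
By \eqref{eq:var},
\[
S=1-2\alpha t+\alpha^2\int(e^{b(h)}-1)\,\dd h\ \longrightarrow\ \alpha+\frac{(1-\alpha-\alpha t)^2}{1-\alpha},\qquad L\to\infty .
\]
Choose $\alpha=\eps-\eps^2/4$ and $t=(1-\alpha)(1-\eps/2)/\alpha$. The limit is then $\alpha+(1-\alpha)\eps^2/4<\eps$, so $S\le\eps$ for large $L$. Since $t=1/\eps-5/4+O(\eps)$, we have $\lambda/\rho=\eps e^{1/\eps-5/4}(1+O(\eps))$.
\end{proof}

\begin{Remark}
The asymptotically optimal process has no hard core. All but a fraction of about $\eps$ of its points form an unthinned Poisson process. The other points are rare survivors of a very dense population. Their density reacts so strongly to the first kind of points that they compensate its large-scale fluctuations. Our constant $C_0$ is very large, so the lower bound is informative only for very small $\eps$.
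\end{Remark}

\section{Application to visible storm centres}\label{sec:storm}

\textbf{Setting.}
Let $X$ be a measurable random function on $\R^d$ with
\begin{equation}\label{eq:X}
0\le X\le X(o),\qquad X(o)>0,\qquad\E X(o)<\infty,\qquad0<\E\int X(h)\,\dd h<\infty .
\end{equation}
We do not require $X$ to be continuous. The storms $(\xi,u,X)$ form a Poisson process with intensity measure $\dd\xi\,u^{-2}\dd u\,\dd\P_X$, $u>0$, and the M3 process is the pointwise supremum of the functions $uX(\cdot-\xi)$. The centre $\xi$ is \emph{visible} if no other storm $(\xi',u',X')$ satisfies $u'X'(\xi-\xi')>uX(o)$. This is the process of visible storm centres of \citet[Section~5.2]{ds} with constant $\Psi$ and without their lower cut-off $\tau$ for $u$.

Here $\lambda=\infty$, so Theorem~\ref{thm:cost} gives no information. Still, $S$ is bounded away from zero over all shapes. We need the following classical inequality. Put $\kappa_d=\min\{3/4,(3/4)^{d/2}\}$.

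\begin{Lemma}\label{lem:young}
For sets $A_1,A_2,A_3\subset\R^d$ with finite measures $\alpha_1,\alpha_2,\alpha_3$,
\[
\iint\one_{A_1}(h)\one_{A_2}(h')\one_{A_3}(h'-h)\,\dd h\,\dd h'\le\frac{\kappa_d}3\,(\alpha_1\alpha_2+\alpha_2\alpha_3+\alpha_3\alpha_1).
\]
\end{Lemma}

\begin{proof}
Let $\sigma$ denote the sum on the right. The sharp Young inequality \citep{beckner} with three exponents $3/2$ bounds the integral by $(3/4)^{d/2}(\alpha_1\alpha_2\alpha_3)^{2/3}\le(3/4)^{d/2}\sigma/3$. This settles $d\ge2$. For $d=1$, the integral is largest for centred intervals \citep{riesz}. Order the lengths so that $\alpha_1\le\alpha_2\le\alpha_3$. If $\alpha_3\le\alpha_1+\alpha_2$, the value for intervals is $(2\sigma-\sum_i\alpha_i^2)/4\le\sigma/4$. Otherwise it is $\alpha_1\alpha_2\le(\alpha_1+\alpha_2)\alpha_3/4\le\sigma/4$.
\end{proof}

\begin{Theorem}\label{thm:storm}
For every $d\ge1$ and every random shape satisfying \eqref{eq:X}, the visible storm centres satisfy
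\[
S\ge\max\Big\{\frac1{80},\ \frac12-2\Big(\frac34\Big)^{d/2}\Big\}.
\]
If $X$ is the indicator of a centred ball, then $S\le(2-(3/4)^{d/2})^{-1}$. Hence the infimum of $S$ over all shapes satisfying \eqref{eq:X} tends to $1/2$ as $d\to\infty$.
\end{Theorem}

\begin{proof}
A dilation of $\R^d$ does not change $S$, so we may assume $\E\int X=\E X(o)$. As mark of a storm we take $m=(t,f)$, where $t=\E X(o)/(uX(o))$ and $f=X/X(o)$. Then $\nu=\dd t\otimes\widetilde\P$ on $t>0$, where $\widetilde\P$ is the law of $f$ under the weight $X(o)/\E X(o)$, and $\widetilde\E\int f=1$. The rule is
\[
k\big((\xi,t,f),(\xi',t',f')\big)=\one_{t'<tf'(\xi-\xi')} .
\]
It follows that $a=t$, $r=e^{-t}$, $\rho=1$ and $\theta_0=1/2$. Since $f'\le1$, a point can only be deleted by points with smaller $t$. Thus $Q_0=Q_1=0$, and \eqref{eq:tail} with $j=1$ reads
\begin{equation}\label{eq:storm1}
S+2P_1\ge v_1+\tfrac12 .
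\end{equation}
We may assume $S<\infty$.

We have $P_1=\I[r(x)r(y)k(x,y)k(x,z)k(y,z)]$, and the integrand vanishes unless $t_z<t_y<t_x$. Let $\bar k_{xy}$ be the integral of $k(x,y)$ over the location of $y$, and put $q(m)=G_1(o,m)$ as before. Applying Lemma~\ref{lem:young} for fixed marks gives $P_1\le\kappa_d(I_1+I_2+I_3)/3$. Here $I_1$, $I_2$ and $I_3$ are the integrals of
\[
\bar k_{xy}\bar k_{yz},\qquad\bar k_{xz}\bar k_{yz},\qquad\bar k_{xy}\bar k_{xz}
\]
with respect to $r(x)r(y)\one_{t_z<t_y<t_x}\,\dd\nu^3$. Put $\varphi=q-r$, so that $\int\varphi^2\,\dd\nu=v_1$. Then
\[
I_1=\int qra\,\dd\nu=\frac14+\int\varphi ra\,\dd\nu,\qquad
I_2=\frac12\int q^2\,\dd\nu=\frac14+\int\varphi r\,\dd\nu+\frac{v_1}2 .
\]

To bound $I_3$, consider the absolutely continuous function $F(s)=\widetilde\E\int\min(s,f(h))\,\dd h$ on $[0,1]$. It satisfies $F(0)=0$ and $s\le F(s)\le1$. For a point with first mark component $t$, the points which delete it and have $t'<st$ form a set of $\mu$-measure $tF(s)$. Integration by parts gives
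\begin{align*}
I_3&=\int_0^\infty\!\!\int_0^1e^{-t-st}\,t^2F(s)F'(s)\,\dd s\,\dd t=\frac18+3\int_0^1\frac{F(s)^2}{(1+s)^4}\,\dd s,\\
\int qr\,\dd\nu&=\int_0^\infty\!\!\int_0^1e^{-t-st}\,tF'(s)\,\dd s\,\dd t=\frac14+2\int_0^1\frac{F(s)}{(1+s)^3}\,\dd s .
\end{align*}
For $F(s)=s$ these expressions equal $1/4$ and $1/2=\int r^2\,\dd\nu$. Since $F(s)^2-s^2\le(1+s)(F(s)-s)$, we obtain $I_3\le\frac14+\frac32\int\varphi r\,\dd\nu$.

Now $\int_0^\infty e^{-2t}(t+5/2)^2\,\dd t=37/8$, and hence
\[
I_1+I_2+I_3\le\frac34+\frac{v_1}2+\int\varphi r\Big(a+\frac52\Big)\dd\nu\le\frac34+\frac{v_1}2+\sqrt{\frac{37v_1}8}.
\]
With \eqref{eq:storm1} and $\kappa_d\le3/4$, this yields
\begin{equation}\label{eq:storm2}
S\ge\frac{1-\kappa_d}2+\frac34v_1-1.44\,\kappa_d\sqrt{v_1}.
\end{equation}
Minimizing over $v_1$ gives $S\ge(1-\kappa_d)/2-\kappa_d^2\ge1/2-2(3/4)^{d/2}$. Next, suppose that $S<1/80$. Then $v_1<1/80$ by Proposition~\ref{prop:limit}. The right side of \eqref{eq:storm2} is at least $\frac18+\frac34v_1-1.08\sqrt{v_1}$. This function decreases on $[0,1/80]$ and exceeds $0.013$ at $v_1=1/80$, which is a contradiction.

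Finally, let $X=\one_B$ for the centred ball $B$ of volume one, and put $c(h)=|B\cap(B+h)|$. Two points whose displacement $h$ lies in $B$ are almost never both retained. For $h\notin B$ we have $b=c(h)\min(t,t')$, and integration over $t$ and $t'$ gives the known pair correlation $2/(2-c(h))$ of the Matérn II process with infinite ground intensity. By \eqref{eq:var},
\begin{equation}\label{eq:ball}
S=\int_{\R^d\setminus B}\frac{c(h)}{2-c(h)}\,\dd h .
\end{equation}
For $h\notin B$, the set $B\cap(B+h)$ lies in a ball whose radius is $\sqrt3/2$ times that of $B$. Thus $c(h)\le(3/4)^{d/2}$, and the upper bound follows from $\int c(h)\,\dd h=1$.
\end{proof}

\begin{Remark}
For $d=1$, formula \eqref{eq:ball} gives $S=4\log(4/3)-1\approx0.151$. The best lower bound valid for all shapes and dimensions therefore lies between $1/80$ and this number. We do not know its value.
\end{Remark}

\end{document}
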